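# On making average-link robust to outliers and corrupted similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchy built by average-link contains every clustering that satisfies an average stability property [Balcan, Blum and Vempala, STOC 2008]. One wrong similarity per point destroys this guarantee, and Balcan, Liang and Gupta [JMLR 2014] left open whether one can cluster under a noisy version of the property. We answer this question affirmatively. Suppose that the input becomes stable, with margin $\gamma$, after deleting $b$ points and changing at most $a$ similarities of each remaining point. We present a deterministic polynomial-time variant of average-link that clusters all the remaining points correctly, provided that each cluster has $\Omega((a+b)/\gamma^2)$ points. This condition depends neither on the number of clusters nor on how unbalanced they are. We also prove that the cluster size required for a correct hierarchy to exist is $\Theta((a+b)/\gamma)$. Hence a margin is unavoidable and, for every fixed margin, our algorithm tolerates an optimal amount of noise up to a constant factor.

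## 1 Introduction

A dataset often has several reasonable clusterings, at different levels of detail. Hierarchical methods deal with this ambiguity by returning a tree of clusters. In the framework of Balcan, Blum and Vempala [2008], such a method succeeds when the unknown target clustering is a pruning of its tree.

Average-link starts from singletons and repeatedly merges the two clusters with the largest average similarity. Its success in this framework is explained by *average stability*. In its weak form, this property forbids parts of two different target clusters from both preferring each other, on average, to the rest of their own clusters. Whenever it holds, the target is a pruning of the average-link tree [Balcan et al., 2008].

This guarantee is fragile. Balcan, Liang and Gupta [2014] exhibit a well-separated instance on which average-link fails badly once a single similarity of each point is changed. They design a method that withstands both outliers and corrupted similarities, under conditions on the nearest neighbors of the points. As an open problem, they propose the analysis of a noisy version of average stability. We settle this problem for the two kinds of noise considered in their work.

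### 1.1 Our results

Let $X$ be a set of $n$ points. A *similarity* is a symmetric function with values in $[-1,1]$. For a similarity $K$ and disjoint nonempty sets $A$ and $B$, let
$$K(A,B):=\frac1{|A||B|}\sum_{x\in A}\sum_{y\in B}K(x,y).$$

Let $\mathcal C$ be a clustering of a set $G$ with similarity $K^*$. The *attraction* of a nonempty set $A\subsetneq C\in\mathcal C$ is $\mathtt{att}(A):=K^*(A,C\setminus A)$. For a whole cluster we set $\mathtt{att}(C):=-\infty$. We say that $\mathcal C$ is *$\gamma$-stable* if
$$\max\{\mathtt{att}(A),\mathtt{att}(A')\}\ge K^*(A,A')+\gamma \tag{1}$$
for all distinct clusters $C,C'$ and all nonempty $A\subsetneq C$ and $A'\subseteq C'$. A clustering is weakly stable in the sense of Balcan et al. [2008] exactly when it is $\gamma$-stable for some $\gamma>0$. Their strong stability, in which $\mathtt{att}(A)$ alone must exceed $K^*(A,A')$, is a special case.

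The input is a pair $(X,K)$. An *$(a,b,\gamma)$-explanation* of it is a triple $(G,K^*,\mathcal C)$ such that:

- $G\subseteq X$ and $|X\setminus G|\le b$;
- $K^*$ is a similarity on $G$, and each $x\in G$ has $K(x,y)\ne K^*(x,y)$ for at most $a$ points $y\in G$;
- $\mathcal C$ is a clustering of $G$ that is $\gamma$-stable for $K^*$.

The points of $G$ are *good*, the others are *outliers*, and the pairs on which $K$ and $K^*$ differ are *corrupted*. The noise may be adversarial. Throughout, $a$ and $b$ are nonnegative integers, $q:=a+b\ge1$ and $0<\gamma\le1$.

A *hierarchy* is a family of subsets of $X$, called nodes, that are pairwise nested or disjoint and include $X$ and the singletons. It *recovers* an explanation if every $C\in\mathcal C$ equals $U\cap G$ for some node $U$. These nodes, together with the leftover outliers as singletons, form a pruning that misplaces no good point.

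We first determine when recovery is possible at all. For every input, one hierarchy recovers all the explanations whose clusters have at least $13q/\gamma$ points (Theorem 3.2). This is tight up to a constant factor. If clusters of size $q/(2\gamma)$ are allowed, every method can be forced to misplace $n/8$ good points (Theorem 3.3). In particular, without a margin, a single outlier makes the problem unsolvable.

Our main result is a deterministic polynomial-time algorithm that, given $q$ and $\gamma$, recovers all the explanations whose clusters have at least $52000\,q/\gamma^2$ points (Theorem 4.5). It is told neither the number of clusters nor their sizes. For $a=\alpha n$, $b=\nu n$ and a fixed margin, the required size is $O((\alpha+\nu)n)$, the same order that Balcan et al. [2014] require under their neighborhood condition.

### 1.2 Related work

**Average stability.** Besides the noise-free guarantee above, Balcan et al. [2008] study a version of strong stability, with a margin, that constrains only large subsets. This version absorbs some noise. However, their algorithm for it is approximate, takes time exponential in $1/\gamma$ and in the number of clusters, and does not cover weak stability. Awasthi, Balcan and Voevodski [2017] use the average-link tree of noise-free stable data for interactive clustering.

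**Robust linkage methods.** The closest work is Balcan et al. [2014]. Its good neighborhood property asks that, after $\nu n$ points are deleted, all but $\alpha n$ of the $|C|$ nearest neighbors of each point of a cluster $C$ lie in $C$. The good points are then clustered correctly if every cluster has more than $6(\alpha+\nu)n$ points. A relaxation that allows boundary points is also treated. Stability does not imply good neighborhoods, even without noise, as we show at the end of Section 3. We borrow from that work the test that links two points when they share many neighbors. Balcan and Liang [2016] give another robust form of average-link, for metric instances that are approximately perturbation resilient for the min-sum objective.

## 2 Preliminaries

We often use two facts about averages. First, if $B$ is partitioned into sets $B_i$, then $K(A,B)$ is a convex combination of the values $K(A,B_i)$. Second, enlarging $B$ changes $K(A,B)$ by at most $2\theta$ when the new points form at most a fraction $\theta$ of the enlarged set.

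A nonempty set is *compatible* with a clustering if it is contained in a cluster or is a union of clusters. It is *partial* if it is a proper subset of a cluster. Note that a compatible set that meets a cluster $C$, but does not contain it, lies inside $C$.

The next proposition isolates the argument that Balcan et al. [2008] use for average-link.

**Proposition 2.1.** *Let $Y$ and $Y'$ be disjoint sets, both compatible with a $\gamma$-stable clustering.*

*(i) If $Y\cup Y'$ is not compatible, then some partial $Z\in\{Y,Y'\}$ has $\mathtt{att}(Z)\ge K^*(Y,Y')+\gamma$.*

*(ii) If $Y\cup Y'$ contains a cluster $C$ that neither $Y$ nor $Y'$ contains, then $Y\cup Y'=C$.*

*Proof.* (i) One of the sets is partial, say $Y\subsetneq C$. The set $Y'$ does not meet $C$, for otherwise both would lie in $C$. If $Y'$ is partial, we apply (1) to $Y$ and $Y'$. Otherwise, $Y'$ is a union of clusters, one of which, $C'$, has $K^*(Y,C')\ge K^*(Y,Y')$. We then apply (1) to $Y$ and $C'$.

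(ii) Both sets meet $C$ without containing it, so both lie in $C$. ∎

Stability also survives the deletion of a small part of each cluster. The proof is in Appendix A.

**Proposition 2.2.** *Let $\mathcal C$ be $\gamma$-stable and let $\rho<1$. If $|C\setminus W|\le\rho|C|$ for every $C\in\mathcal C$, then $\{C\cap W: C\in\mathcal C\}$ is $(\gamma-12\rho)$-stable.*

## 3 On the existence of a correct hierarchy

An input may have many explanations, and any of them could be the target. We first show that two explanations with large clusters cannot contradict each other.

**Lemma 3.1.** *Let $(G_1,K_1,\mathcal C_1)$ and $(G_2,K_2,\mathcal C_2)$ be $(a,b,\gamma)$-explanations of the same input, whose clusters have at least $L:=13q/\gamma$ points. Let $W=G_1\cap G_2$. Then, for $C\in\mathcal C_1$ and $D\in\mathcal C_2$, the sets $C\cap W$ and $D\cap W$ are nested or disjoint.*

*Proof.* Let $\mathcal C_i'$ be the restriction of $\mathcal C_i$ to $W$, and let $\mathtt{att}_i$ denote attraction with respect to $\mathcal C'_i$ and $K_i$. By Proposition 2.2, $\mathcal C'_i$ is $(\gamma-12b/L)$-stable.

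**Claim.** *If $W$ is partitioned into at least two parts, each compatible with both $\mathcal C_1'$ and $\mathcal C_2'$, then the union of some two parts is also compatible with both.*

*Proof of the claim.* If no part is partial in either clustering, any two parts will do. Otherwise, let $\lambda$ be the maximum of $\mathtt{att}_i(Y)$ over $i\in\{1,2\}$ and the parts $Y$ that are partial in $\mathcal C'_i$. Assume w.l.o.g. that it is attained by $i=1$ and $Y\subsetneq E\in\mathcal C'_1$.

The set $E\setminus Y$ is a union of parts. For each such part $Y'$, the set $Y\cup Y'$ is compatible with $\mathcal C_1'$. Suppose that none of these unions is compatible with $\mathcal C'_2$. Then Proposition 2.1(i) gives $K_2(Y,Y')\le\lambda-\gamma+12b/L$ for every $Y'$. By averaging, the same bound holds for $K_2(Y,E\setminus Y)$.

On $W$, the similarities $K_1$ and $K_2$ differ in at most $2a$ pairs per point. Moreover, one of $Y$ and $E\setminus Y$ has at least $(L-b)/2\ge L/3$ points. Thus,
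$$\lambda=K_1(Y,E\setminus Y)\le K_2(Y,E\setminus Y)+\frac{12a}{L}\le\lambda-\gamma+\frac{12q}{L}<\lambda,$$
a contradiction. □

Starting from the singletons of $W$, we merge parts as in the claim until only $W$ remains. By Proposition 2.1(ii), every cluster of $\mathcal C'_1$ and of $\mathcal C'_2$ is a part at some moment. Any two parts produced in this process are nested or disjoint. ∎

**Theorem 3.2.** *For every input, there is a hierarchy that recovers all its $(a,b,\gamma)$-explanations whose clusters have at least $13q/\gamma$ points.*

*Proof.* Consider the clusters of all these explanations, each tagged with its explanation. Let $G_C$ be the set of good points in the explanation of $C$. We write $C\preceq D$ if $C\cap G_D\subseteq D$. By Lemma 3.1, any two clusters that meet are comparable.

This relation is transitive. Indeed, if $C\preceq D\preceq E$, then $|C\setminus E|\le2b$, so $C$ meets $E$. Suppose that $C$ also meets another cluster $E'$ of the explanation of $E$. We cannot have $C\preceq E'$, since $C$ meets $E$. Hence $E'\preceq C$, and $|C\setminus E|\ge|E'|-b>2b$, a contradiction. Thus, $C\preceq E$.

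Let $U_D$ be the union of all clusters $C\preceq D$, so that $U_D\cap G_D=D$. It remains to show that these sets are pairwise nested or disjoint. If $U_D$ meets $U_E$, then some $C\preceq D$ meets some $C'\preceq E$. Assume w.l.o.g. that $C\preceq C'$. Then $C\preceq D$ and $C\preceq E$, so $D\cap E$ contains all but at most $2b$ points of $C$. It follows that $D$ and $E$ are comparable and, by transitivity, $U_D$ and $U_E$ are nested. ∎

Now we present an instance that shows that this bound is tight.

**Theorem 3.3.** *For all $a,b$ and $\gamma\le1/3$, there is an input with two $(a,b,\gamma)$-explanations, whose clusters have at least $q/(2\gamma)$ points, with the following property. For every hierarchy, one of the two explanations has a cluster that differs from every node in at least $n/8$ good points.*

*Proof.* Let $p=q(\lfloor1/\gamma\rfloor-1)$, so that $p\ge 2q$ and $p\ge q/(2\gamma)$. The instance has groups $P_0,P_1,P_2$ of size $p$ and groups $B_1,B_2$ of size $b$. Thus, $n\le4p$.

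The similarity $K$ is 1 on the edges of the following graph and 0 elsewhere. For $i=1,2$, the sets $P_0\cup B_i$ and $P_i\cup B_i$ are cliques, and $P_0$ is joined to $P_i$ by an $a$-regular bipartite graph.

In the first explanation, the outliers are $B_2$, the similarity $K^*$ is obtained by erasing the edges between $P_0$ and $P_2$, and the clusters are $C_1=P_0\cup B_1\cup P_1$ and $P_2$. The second explanation, with the cluster $C_2=P_0\cup B_2\cup P_2$, is symmetric.

Under $K^*$, points in different clusters have similarity 0, and $P_2$ is a clique. So, for stability, it suffices to show that $\mathtt{att}(A)\ge\gamma$ for every nonempty $A\subsetneq C_1$. We route one unit of flow between each pair of points of $C_1$. A pair $(x,y)\in P_0\times P_1$ splits its unit evenly among the $q$ neighbors of $x$ in $P_1\cup B_1$, which forward it to $y$. Every other pair uses its own edge. An edge inside $P_1$ carries at most $1+2a/q\le3$ units, and any other edge carries at most $1+p/q$. Both values are at most $1/\gamma$. Hence, at least $\gamma|A||C_1\setminus A|$ edges join $A$ to $C_1\setminus A$, as required.

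Finally, take any nodes $U_1$ and $U_2$, and call a good point an error of $U_i$ if it lies in exactly one of $U_i$ and $C_i$. If the nodes are disjoint, every point of $P_0$ is an error of one of them. The same holds for $P_1$ if $U_1\subseteq U_2$, and for $P_2$ if $U_2\subseteq U_1$. Choosing each $U_i$ with the fewest errors, we conclude that one of them has at least $p/2\ge n/8$ errors. ∎

The same routing separates stability from good neighborhoods. Take two clusters of equal size, each made of three equal parts $P,B,P'$. Let the similarity be $0$ between the clusters, $-1/4$ on $P\times P'$, and $1$ on the other pairs inside a cluster. Routing through $B$ shows that at least half of the pairs across any split of a cluster have similarity 1, so the clustering is $3/8$-stable. Yet, for each point of $P\cup P'$, a third of its $|C|$ nearest neighbors lie in the wrong cluster.

## 4 A robust average-link

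Noise has little effect on an average taken over $\Omega(q/\gamma)$ points. Our algorithm therefore makes a merge only when it involves a large set, which we call a *block*. The difficulty is to create the blocks. The nearest neighbors of a point are not a safe choice: the point may be an outlier and, under weak stability, even a good point may be closest to a tight part of another cluster.

We create blocks during the execution. When the best option is to join a point to its neighbors, we only record these neighbors and put the point aside. Since no option had a larger value, the recorded pairs turn out to be correct, except for the noise. Once enough pairs are recorded, either they certify a new block or they prove that some point can afford a larger neighborhood.

### 4.1 The algorithm

Let $t=\lceil640q/\gamma\rceil$. The algorithm keeps disjoint blocks, each with at least $t$ points. A point in no block is *free*, and a free point is either *active* or *suspended*. Each point $x$ has a neighborhood size $d(x)$.

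We use $Q$ for the set of suspended points. Each $x\in Q$ has a recorded set $N(x)$ of $d(x)$ free points. These sets define the following objects.

- The bipartite graph $\Gamma$ has $Q$ on the left and a copy of all free points on the right. It joins each $x\in Q$ to the points of $N(x)$.
- The *core* of $\Gamma$ is what remains after we repeatedly delete any left vertex $x$ of degree less than $d(x)/2$ and any right vertex of degree less than $49q$.
- The graph $H$ on $Q$ joins $x$ and $x'$ if $|N(x)\cap N(x')|>2q$.
- A set $T\subseteq Q$ is *robust* if deleting at most $q$ vertices from $H[T]$ never leaves two or more components.
- For $T\subseteq Q$, the set $S(T)$ consists of the right vertices of $\Gamma$ with more than $q$ neighbors in $T$.

**Algorithm 1:** `robust-link`$(X,K,q,\gamma)$

Initially there are no blocks, and $d(x)=8t$ for all $x$. Until $X$ is a block, execute the following *round*.

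1. Make all free points active, so that $Q=\emptyset$.
2. Choose an option of maximum value $\lambda$ among the following.
   - A pair $(U,V)$, where $U$ is a block and $V$ is another block or a single active point. Its value is $K(U,V)$.
   - An active point $x$, provided that there are at least $d(x)$ other active points. Let $N(x)$ consist of the $d(x)$ of them that are most similar to $x$. The value is $\min_{y\in N(x)}K(x,y)$.
3. If a pair was chosen, replace it with the block $U\cup V$ and end the round.
4. Otherwise, suspend $x$ and record $N(x)$. If the core of $\Gamma$ is empty, go to line 2.
5. If some robust $T$ has $|S(T)|\ge t$, make $S(T)$ a block. Otherwise, double $d(x)$ for a left vertex $x$ of the core with minimum $d(x)$. End the round.

The output consists of the singletons and all the blocks ever created.

For the analysis, fix an explanation $(G,K^*,\mathcal C)$ whose clusters have at least $52000\,q/\gamma^2$ points. Let $\epsilon=\gamma/10$, so that $t\ge64q/\epsilon$, and write $U^\circ=U\cap G$. We will show that two invariants hold at the beginning of every round:

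**(I1)** $U^\circ$ is compatible with $\mathcal C$ for every block $U$.

**(I2)** $d(x)\le\epsilon|C|$ whenever $x\in C\in\mathcal C$.

They hold initially, because $8t\le5128q/\gamma\le\epsilon|C|$. In Sections 4.2 and 4.3 we consider a round that begins with both invariants.

### 4.2 Merges and suspensions

If $U$ is a block and $V$ is another block or a single free good point, then
$$|K(U,V)-K^*(U^\circ,V^\circ)|\le 4q/t\le\epsilon/16. \tag{2}$$
To see this, fix a good $x\in V$. In the average $K(U,x)$, replace each corrupted term with its value under $K^*$, and each term of an outlier with $K^*(U^\circ,x)$. At most $q$ terms change, and the average becomes $K^*(U^\circ,x)$. So the two averages differ by at most $2q/t$. When $V$ is a block, its outliers contribute at most another $2q/t$.

We say that $\Gamma$ is *clean* if each of its edges between good points of different clusters is a corrupted pair. In this case, a good vertex on either side has at most $q$ neighbors outside its own cluster.

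**Lemma 4.1.** *Suppose that $\Gamma$ is clean when line 2 is reached. Then every $C\in\mathcal C$ satisfies $|Q\cap C|\le\epsilon|C|/2$, and $C$ has an active point whenever it has a suspended one. Moreover, line 2 has an option to choose.*

*Proof.* The core is empty at line 2, so each $x\in Q\cap C$ is deleted during its computation. Before that, $x$ loses more than $d(x)/2$ edges. At least $d(x)/2-q\ge2t$ of them are lost through the deletion of right vertices in $C$. Each such deletion destroys fewer than $49q$ edges. Thus,
$$|Q\cap C|\le\frac{49q|C|}{2t}\le\frac{\epsilon|C|}{2}.$$

Let $x$ be the most recently suspended point of $C$, if there is one. Since $d(x)>q$, the set $N(x)$ contains a point of $C$. This point was active when $x$ was suspended, and it still is.

If there is no block, every cluster $C$ has at least $0.95|C|$ active points, and each of them is an option by (I2). If there is a block, it is not $X$, so there is another block or a free point. A suspension always leaves some point active, so a pair is available in both cases. ∎

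Call *pieces* the sets $U^\circ$, for the blocks $U$, and the singletons of the active good points. The pieces partition $G\setminus Q$. The next lemma says that any two pieces whose true similarity is almost $\lambda$, or larger, may be joined.

**Lemma 4.2.** *Suppose that $\Gamma$ is clean when line 2 is reached, and let $\lambda$ be the value chosen. If two distinct pieces satisfy $K^*(Y,Y')>\lambda-\epsilon$, then $Y\cup Y'$ is compatible with $\mathcal C$.*

*Proof.* Let $\mathcal C'=\{C\setminus Q:C\in\mathcal C\}$, and let $\mathtt{att}'$ denote attraction in $\mathcal C'$. By Lemma 4.1 and Proposition 2.2, $\mathcal C'$ is stable with margin $\gamma-6\epsilon=4\epsilon$. By (I1), every piece is compatible with $\mathcal C'$.

**Claim.** *Every piece $Z\subsetneq C':=C\setminus Q$ has $\mathtt{att}'(Z)\le\lambda+3\epsilon$.*

*Proof of the claim.* The set $C'\setminus Z$ is a union of pieces $Z'$. If $Z$ or $Z'$ comes from a block, then (2) and the choice of $\lambda$ give $K^*(Z,Z')\le\lambda+\epsilon/16$. This proves the claim when $Z$ comes from a block.

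Now let $Z=\{x\}$. Fewer than $d(x)$ other active points $y$ have $K(x,y)>\lambda$, for otherwise $x$ would be an option of larger value. Hence, at most $d(x)-1+q$ active good points $y\neq x$ have $K^*(x,y)>\lambda$. Using $q\le d(x)/512$, (I2) and $|C'|\ge0.95|C|$, we get
$$d(x)-1+q\le1.1\epsilon|C'|-1\le1.1\epsilon(|C'|-1).$$
Each of these similarities exceeds $\lambda$ by at most 2. Thus, $\mathtt{att}'(Z)\le\lambda+\epsilon/16+2.2\epsilon$. □

If $Y\cup Y'$ were not compatible with $\mathcal C'$, Proposition 2.1(i) would give a piece with attraction at least $K^*(Y,Y')+4\epsilon>\lambda+3\epsilon$. This contradicts the claim, so we are left with two cases.

Case 1) $Y\cup Y'$ is contained in a cluster of $\mathcal C'$. Then it is contained in a cluster of $\mathcal C$.

Case 2) $Y\cup Y'$ is the union of two or more clusters $C\setminus Q$. By Proposition 2.1(ii), each of them lies inside $Y$ or inside $Y'$. As it has more than one point, it lies inside a block. Thus, $C$ has no active point and, by Lemma 4.1, no suspended point. Hence $C\setminus Q=C$, and $Y\cup Y'$ is a union of clusters of $\mathcal C$. ∎

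This lemma has two consequences.

First, *$\Gamma$ is clean throughout the round*. It starts with no edges. Suppose that it is clean and that an edge $xy$ is then added between good points of different clusters. We have $K(x,y)\ge\lambda$. Since $\{x,y\}$ is not compatible with $\mathcal C$, Lemma 4.2 gives $K^*(x,y)\le\lambda-\epsilon$. So the pair is corrupted.

Second, *line 3 preserves (I1)*. If $V$ is a single outlier, the good part of the block does not change. Otherwise, $K^*(U^\circ,V^\circ)\ge\lambda-\epsilon/16$ by (2), and Lemma 4.2 applies.

### 4.3 New blocks and larger neighborhoods

To analyze line 5, we need the fact that a dense part of $\Gamma$ always yields a block. The proof, given in Appendix B, splits the left side into robust sets by deleting few vertices, and then counts paths of length two.

**Lemma 4.3.** *Let $h$ be a positive even integer. Suppose that $\Gamma$ has a subgraph, with left side $P\ne\emptyset$ and right side $R$, in which the left degrees lie in $[h,8h]$ and the right degrees are at least $48q$. If $16q|R|<h^2$, then some robust $T\subseteq P$ has $|S(T)|\ge h/2$.*

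**Lemma 4.4.** *Line 5 preserves (I1) and (I2). Moreover, the good points of a block created at line 5 belong to a single cluster.*

*Proof.* Recall that $\Gamma$ is clean.

Case 1) A block $S(T)$ is created. Let $x$ and $x'$ be suspended good points of different clusters. Each of their common neighbors lies outside the cluster of $x$ or outside that of $x'$, so they have at most $2q$ common neighbors. Thus, $H$ has no edge between different clusters. Since $T$ is robust, deleting its outliers leaves at most one component. So $T\cap G$ is contained in one cluster $C$.

A good point of $S(T)$ has more than $q$ neighbors in $T$. One of them belongs to its own cluster, which must therefore be $C$.

Case 2) The value $d:=d(x)$ is doubled. There is nothing to prove if $x$ is an outlier. Let $x\in C$ and suppose, for a contradiction, that $2d>\epsilon|C|$.

Let $P$ and $R$ be the left and right vertices of the core that belong to $C$, so that $x\in P$. By the choice of $x$ and (I2), every $x'\in P$ has $d\le d(x')<2d$. Hence, in the subgraph induced by $P$ and $R$, the left degrees lie between $d/2-q\ge d/4$ and $2d$, and the right degrees are at least $49q-q$. Since $d\ge8t\ge512q/\epsilon$, we also have
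$$16q|R|\le16q|C|<\frac{32qd}{\epsilon}\le\Big(\frac d4\Big)^2.$$
As $d$ is a multiple of 8, Lemma 4.3 applies with $h=d/4$. It gives a robust $T$ with $|S(T)|\ge d/8\ge t$. So line 5 would have created a block, a contradiction. ∎

We can now prove our main result.

**Theorem 4.5.** *Suppose that $(X,K)$ has an $(a,b,\gamma)$-explanation whose clusters have at least $52000\,(a+b)/\gamma^2$ points. Then Algorithm 1 runs in polynomial time, and its hierarchy recovers every such explanation.*

*Proof.* Fix such an explanation. We have shown that every round can be completed and preserves (I1) and (I2).

A round that creates a block, at line 3 or 5, decreases the number of blocks plus free points. This happens fewer than $n$ times. Every other round doubles $d(x)$ for a suspended point $x$, which has $d(x)<n$. So there are $O(n\log n)$ rounds, each with at most $n$ suspensions. Lines 1–4 clearly take polynomial time, and Appendix C shows that line 5 does too.

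Let $C\in\mathcal C$. Since $X$ is the last block, there is a first block $U$ that contains $C$. If $U$ was created at line 5, then $U^\circ=C$ by Lemma 4.4. Otherwise, $U$ was created at line 3 and, being the first such block, not by adding a single outlier. So $U^\circ$ is the union of two compatible sets, neither of which contains $C$. Proposition 2.1(ii) then gives $U^\circ=C$.

The execution does not depend on the explanation, so the same hierarchy recovers all of them. ∎

**Limitations.** The cluster size required by Theorem 4.5 exceeds the threshold of Section 3 by a factor $O(1/\gamma)$. We do not know whether that threshold can be reached in polynomial time when $\gamma$ tends to zero. The algorithm needs an upper bound on the noise and a lower bound on the margin. We did not optimize the constants or the running time, and we have not evaluated the method experimentally.

## A Proof of Proposition 2.2

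A nonempty set $Y\subseteq C\cap W$ splits $C\cap W$ into two sides, one possibly empty. We return the deleted points to the larger side. That is, let $\hat Y=Y\cup(C\setminus W)$ if $|Y|\ge|C\cap W|/2$, and $\hat Y=Y$ otherwise. Note that $\hat Y=C$ if and only if $Y=C\cap W$.

The enlarged side has at least $|C|/2$ points, so the returned points form at most a fraction $2\rho$ of it. Hence, for $Y\subsetneq C\cap W$, the attraction of $Y$ in the restricted clustering is at least $\mathtt{att}(\hat Y)-4\rho$. Likewise, for $Y$ and $Y'$ in different clusters, $K^*(\hat Y,\hat Y')\ge K^*(Y,Y')-8\rho$. The result follows by applying (1) to $\hat Y$ and $\hat Y'$. ∎

## B Proof of Lemma 4.3

Neighbors are taken in the given subgraph of $\Gamma$. Two vertices of $P$ that are not adjacent in $H$ have at most $2q$ common neighbors.

Let $s=\lceil2|R|/h\rceil$, so that $q(s-1)<2q|R|/h<h/8$. If $s$ vertices of $P$ were pairwise non-adjacent in $H$, the union of their neighborhoods would have size at least
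$$sh-2q\binom s2=s\big(h-q(s-1)\big)>\frac{sh}2\ge|R|,$$
which is impossible. Thus, every induced subgraph of $H[P]$ has at most $s-1<2|R|/h$ components.

Starting from $H[P]$, while some component is not robust, we delete at most $q$ vertices that disconnect it. Each step increases the number of components, so at most $2q|R|/h$ vertices are deleted in total. Counting edges gives $|P|\ge48q|R|/(8h)=6q|R|/h$. Hence, the number $p$ of remaining vertices satisfies
$$p\ge4q|R|/h,$$
and all the remaining components are robust.

Suppose that every remaining component $T$ has $|S(T)|<h/2$. Then each remaining vertex $x$, in a component $T$, can *pick* exactly $h/2$ neighbors outside $S(T)$. We count the ordered triples $(x,x',y)$ in which both $x$ and $x'$ pick $y$, allowing $x=x'$. By the Cauchy–Schwarz inequality, there are at least $(ph/2)^2/|R|$ of them.

A vertex picked by $x$ has at most $q$ neighbors in the component of $x$. So at most $q\cdot ph/2$ triples have $x$ and $x'$ in the same component. Vertices of different components are not adjacent in $H$, so there are at most $2qp^2$ other triples. Dividing the upper bound by the lower bound, we get
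$$1\le\frac{2q|R|}{ph}+\frac{8q|R|}{h^2}<\frac12+\frac12,$$
a contradiction. ∎

## C Implementation of line 5

We use the standard method of splitting a graph along small vertex cuts; see, e.g., Matula [1978]. If $S(T)\neq\emptyset$ then $|T|>q$, and $S(T)$ can only grow with $T$. So it suffices to compute a list of robust sets such that every robust set with more than $q$ points is contained in one of them.

We process sets recursively, starting from $Q$. A set $W$ is discarded if $|W|\le q$. Otherwise, it is added to the list if it is robust. If it is not robust, a minimum vertex cut computation gives a set $Z$, with $|Z|\le q$, and a partition of $W\setminus Z$ into nonempty sets $W_1$ and $W_2$ with no edge of $H$ between them. We then process $W_1\cup Z$ and $W_2\cup Z$. Every robust subset of $W$ is contained in one of these two sets, so the list has the required property.

Both sets are smaller than $W$, so the recursion has depth at most $n$. Moreover, the sum of $|W'|-q$ over the children $W'$ of $W$ that are not discarded is at most $|W|-q$, and each term is at least 1. Hence, each level has at most $n$ sets that are not discarded, and $O(n^2)$ minimum vertex cut computations suffice. ∎
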